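# Optimal Sporadicity over Directed Graphs: Signed Sampling Determines the Cost of Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sporadic decentralized methods let every client and every directed link work at its own frequency in order to save resources. We determine how much can be saved. Give each client an arbitrary price per stochastic gradient and each directed link an arbitrary price per message. For every strongly connected digraph on $m$ clients, we characterize, up to polylogarithmic factors, the least total cost of finding an $\varepsilon$-stationary point of a smooth non-convex objective with heterogeneous data.

The answer is $P_0+\Phi\Delta/\varepsilon^2$. Here $\Delta$ is the initial gap and $P_0$ is the price of one full gradient estimate. The parameter $\Phi$ comes from a one-shot problem: estimating a sum of bounded vectors from a weighted sample of clients. The lower bound holds for randomized algorithms with unlimited message sizes, even under a scheduler that knows the objective.

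Two natural simplifications of $\Phi$ fail on directed graphs. Requiring nonnegative sampling weights can lose a factor of order $m^{1/4}$. Lower bounds that separate the clients into groups can lose a factor $m^{\Omega(1)}$.

## 1. Introduction

In decentralized federated learning (DFL), clients minimize the average of their losses by exchanging messages over a network. Gradients cost more on some clients than on others, and a link may be cheap in one direction and expensive or absent in the other.

Zehtabi et al. (2026) address this with Sporadic Gradient Tracking (`Spod-GT`), which activates each client and each directed link with its own probability. Their experiments measure a total delay, a weighted count of gradients and transmissions, and sporadicity reduces it considerably. Their theory does not account for this saving. It requires the probabilities to exceed certain thresholds, and its stationarity gap closes only as clients approach full participation. Moreover, no lower bound shows how far the saving could go. We therefore ask:

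> *On a given directed network with given prices, what is the least total cost of reaching a stationary point, and which pattern of participation attains it?*

**Contributions.**

- We answer the question up to polylogarithmic factors for every digraph and all client-specific prices, smoothness constants and noise levels (Theorem 4.9). No bound on gradient diversity is needed.
- We show that a cheap optimization algorithm implies the existence of cheap linear samplers. The algorithm may be adaptive and nonlinear, and its information need never return to where it started. The samplers are non-adaptive and work from one fixed root.
- We characterize the optimal load under any prescribed computation and communication frequencies (Corollary 4.10). All positive frequencies are admissible.
- We show that optimal samplers may need negative weights (Theorem 5.1). We also show that placing independent information on disjoint groups of clients, as cut and distance arguments do, cannot give tight lower bounds on digraphs (Theorem 5.2).

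Appendix A collects notation.

## 2. Related Work

Table 1 compares the closest results. We know of no published characterization of total cost on general directed networks.

**Table 1.** Resources counted and scope of lower bounds.

| Paper | Resource | Asymmetric links | Lower bound |
|---|---|---|---|
| Zehtabi et al. (2026) | iterations | yes | none |
| Liang et al. (2025) | rounds | yes | worst-case graph |
| Tyurin & Richtárik (2024) | parallel time | yes | given network |
| Tyurin (2026) | parallel time | no | given network |
| Even (2023) | token moves | yes | one random walk |
| Peng et al. (2026) | exact gradients | no network | randomized algorithms |
| **This paper** | **priced gradients and messages** | **yes** | **given network, randomized algorithms** |

**Optimization over Directed Graphs.** Push-Pull (Pu et al., 2021) underlies `Spod-GT`. Network lower bounds, from Scaman et al. (2017) onward, typically place parts of a hard function on distant groups of clients. Most count rounds or parallel time, so using another link simultaneously is free. Token methods (Hendrikx, 2023; Even, 2023) count individual messages but prescribe how they move.

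**Client Sampling.** Tyurin et al. (2022) analyze variance reduction under general unbiased samplings. Jiang et al. (2025) attach different costs to three client-selection rules in a server model. Our algorithm uses the normalized steps of SPIDER (Fang et al., 2018) and the nested reference points of Zhou et al. (2020). Measuring a weighted sample by its worst-case mean-square error follows Chen et al. (2020), who take the sampling distribution as given.

**Lower-Bound Techniques.** Our hard function builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023). Spreading each gated hidden direction over all components is an idea of Peng et al. (2026). We allow the pieces to have an arbitrary Gram matrix, which makes a duality argument possible. We also use region growing (Leighton & Rao, 1999) and an iteration in the spirit of the hard-core lemma (Impagliazzo, 1995). The examples adapt Boolean-sum interpolation (Gordon, 1971) and the hidden matching analysis of Gavinsky et al. (2007).

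## 3. Methodology

### 3.1 Problem Formulation

The clients $\mathcal M=\{1,\dots,m\}$, $m\ge2$, are the vertices of a digraph $\mathcal G=(\mathcal M,\mathcal E)$. They minimize
$$F(x)=\frac1m\sum_{i=1}^mF_i(x)=\sum_{i=1}^m f_i(x),\qquad f_i=F_i/m .$$
A run is a sequence of operations, called its *schedule*. There are two kinds of operation.

- A *query* gives client $i$ one stochastic gradient at a point of its choice. It costs $c_i\ge0$.
- A *transmission* sends a message of any size along a link $e\in\mathcal E$. It costs $\hat c_e\ge0$.

The delay measured by Zehtabi et al. (2026) has this form.

A client's queries, messages and output $\hat x_i$ are measurable functions of its own history, shared randomness and the schedule so far. The schedule may be chosen adaptively, even by a scheduler that knows the instance. An algorithm must work in every dimension, and its schedules must have length at most some finite $N$ independent of the dimension.

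An algorithm is *valid* if $\mathbb E\max_i\|\nabla F(\hat x_i)\|\le\varepsilon$ on every instance satisfying the assumptions of Section 4.1. Let $\mathcal C^\star$ be the infimum, over valid algorithms, of the worst-case expected cost.

### 3.2 Gradient Tracking with Signed Samplers

A *sampler* is a finitely supported random pair $(w,B)$. It consists of weights $w\in\mathbb R^m$ and batch sizes $B\in\mathbb Z_{\ge0}^m$, with $w_i=0$ whenever $B_i=0$. The weights may be correlated, biased or negative. Let $g_i(x;b)$ denote the average of $b$ fresh stochastic gradients of $f_i$ at $x$.

**Algorithm 1.** The inputs are a root $r$, samplers $\mathcal S_0,\dots,\mathcal S_{J-1}$, a positive batch vector $B^0$, a step length $s$ and a horizon $K$. Set $x^{(0)}=0$. For $k=0,\dots,K-1$:

1. If $2^J$ divides $k$, set $y^{(k)}=\sum_i g_i(x^{(k)};100B_i^0)$.
2. Otherwise let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Draw a fresh $(w,B)\sim\mathcal S_j$ and set
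$$y^{(k)}=y^{(k')}+\sum_{i:B_i>0} w_i\Big(g_i(x^{(k)};200JB_i)-g_i(x^{(k')};200JB_i)\Big).$$
3. Set $x^{(k+1)}=x^{(k)}-s\,y^{(k)}/\|y^{(k)}\|$, with $0/0=0$.

Finally, the root broadcasts a uniformly random one of $x^{(0)},\dots,x^{(K-1)}$.

The root stores $x$ and $y$. Query points travel to the sampled clients along an out-tree, and the answers are summed along an in-tree. Each message is one vector.

## 4. Convergence Analysis

We state the assumptions and definitions, then three propositions, and then the main theorem. Supporting lemmas are in Appendices B and C.

### 4.1 Assumptions and Immediate Implications

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L_i$-Lipschitz with $L_i>0$, and $F(0)-\inf F\le\Delta$.

**Assumption 4.2 (Stochastic Gradients).** A query at client $i$ uses fresh randomness and returns an unbiased estimate of $\nabla F_i$ with variance at most $\sigma_i^2$, where $\sigma_i\ge0$.

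**Assumption 4.3 (Connectivity).** The digraph $\mathcal G$ is strongly connected.

These assumptions are in force throughout. Put
$$\ell_i=\frac{L_i}m,\qquad \bar L=\sum_i\ell_i,\qquad \nu_i=\frac{\sigma_i}{m\varepsilon},\qquad \Lambda=1+\Big\lceil\log_2\frac{\bar L}{\ell_{\min}}\Big\rceil .$$
Then $f_i$ is $\ell_i$-smooth, its stochastic gradient has variance at most $\varepsilon^2\nu_i^2$, and $F$ is $\bar L$-smooth. Also $m\le\bar L/\ell_{\min}\le2^{\Lambda-1}$. When the $L_i$ are within polynomial factors of each other, $\Lambda=O(\log m)$.

### 4.2 Definitions

For a root $r$ and a batch vector $B$, the price of one exchange is
$$\kappa_r(B)=\sum_ic_iB_i+\min_H\sum_{e\in H}\hat c_e .$$
The minimum is over link sets $H$ in which $r$ reaches, and is reached from, every $i$ with $B_i>0$. The function $\kappa_r$ is monotone and subadditive.

A *code* is a family $u=(u_i)_{i\in\mathcal M}$ in any Euclidean space with $\|u_i\|\le\ell_i$. Write $u_\Sigma=\sum_iu_i$. A code models how the local gradients change over a step of unit length.

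**Definition 4.4 (Sampling Price).** For $\delta>0$, let
$$R_\delta(u;w,B)=\Big\|\sum_i(w_i-1)u_i\Big\|^2+\delta^2\sum_{i:B_i>0}\frac{\nu_i^2w_i^2}{B_i}.$$
A sampler is *$\delta$-accurate* if $\mathbb E R_\delta(u;w,B)\le\delta^2$ for every code $u$. Let $P_r(\delta)$ be the infimum of $\mathbb E\kappa_r(B)$ over such samplers. Define
$$\Phi=\min_r\sup_{\delta>0}\ \delta P_r(\delta),\qquad P_0=\min\Big\{\kappa_r(B):\ \text{all }B_i\ge1,\ \sum_i\frac{\nu_i^2}{B_i}\le1\Big\}.$$

The value $P_0$ does not depend on $r$. Taking $w=\mathbf 1$ gives $P_r(\delta)\le P_0$, and taking $w=0$ gives $P_r(\delta)=0$ for $\delta\ge\bar L$. Hence $\Phi\le\bar LP_0$.

For any family $u$, define the *residual* by
$$\operatorname{res}_\delta(u,B)^2=\min_wR_\delta(u;w,B).$$
If $u_\Sigma\ne0$, call $B$ *sufficient* for $u$ when
$$\operatorname{res}_{\|u_\Sigma\|}(u,C_1B)\le\|u_\Sigma\|/2 .$$
Here $C_1$, and $C_2$ below, are absolute positive integers fixed in Appendix E.1.

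**Definition 4.5 (Progress Game).** Fix a family $u$ with $u_\Sigma\ne0$. Each client has a state $(t,Q)$, consisting of a level $t$ and a set $Q$ of query operations. All states start at $(0,\emptyset)$. A schedule acts as follows.

- A query is added to the set of the client making it.
- A transmission gives the receiver whichever of the two states has the higher level. At equal levels, the receiver takes the union of the sets.
- Whenever the vector $B(Q)$ of per-client query counts is sufficient, $(t,Q)$ is promoted to $(t+1,\emptyset)$.

Let $\Gamma(u,T)$ be the least cost of a schedule that brings some client to level $T$.

### 4.3 Propositions

Assume from now on that $\varepsilon^2\le\bar L\Delta/C_2$, and put $\gamma=\mathcal C^\star\varepsilon^2/\Delta$.

**Proposition 4.6 (From Samplers to Algorithms).** Let $r$ attain the minimum in $\Phi$, and let $B^0$ attain $P_0$. Set
$$J=3\Lambda,\qquad s=\frac{\varepsilon}{10\bar L},\qquad K=\Big\lceil\frac{25\bar L\Delta}{\varepsilon^2}\Big\rceil,\qquad \delta_j=\frac{\bar L}{J2^j}.$$
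Let $\mathcal S_j$ be $\delta_j$-accurate with expected price at most $2\Phi/\delta_j$. Then Algorithm 1 is valid, and its expected cost is $O(P_0+\Lambda^3\Phi\Delta/\varepsilon^2)$.

*Proof.* See Appendix F.1.

**Proposition 4.7 (From Algorithms to the Game).** We have $P_0\lesssim\mathcal C^\star$. For every code with $u_\Sigma\neq0$ and every integer $T\ge1$,
$$\Gamma(u,T)\lesssim T^2\gamma/\|u_\Sigma\| .$$

*Proof.* See Appendix F.2.

A cheap schedule in the game falls short of a sampler in three ways. It is tailored to one code, it reduces the residual only by a constant factor, and on a digraph it need not contain a round trip. The next proposition overcomes all three.

**Proposition 4.8 (From the Game to Samplers).** We have $\Phi\lesssim\Lambda^2\gamma$.

*Proof.* See Appendix F.3.

### 4.4 Main Theorem

**Theorem 4.9 (Optimal Cost on Every Digraph).** Let Assumptions 4.1–4.3 hold and let $\varepsilon^2\le\bar L\Delta/C_2$. For all nonnegative prices,
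$$\boxed{\;P_0+\frac{1}{\Lambda^2}\,\frac{\Phi\Delta}{\varepsilon^2}\ \lesssim\ \mathcal C^\star\ \lesssim\ P_0+\Lambda^3\,\frac{\Phi\Delta}{\varepsilon^2}\;}$$
with absolute implied constants.

*Proof.* See Appendix G.

Minibatch gradient descent with full participation costs $O(\bar LP_0\Delta/\varepsilon^2)$. For small $\varepsilon$, the ratio $\bar LP_0/\Phi$ is therefore the largest possible improvement on that bound, up to logarithms.

The theorem also covers prescribed frequencies $p_i,\hat p_e>0$. Let $K^\star$ be the infimum of those $K$ for which some valid algorithm makes, in expectation on every instance, at most $Kp_i$ queries at each client $i$ and at most $K\hat p_e$ transmissions on each link $e$.

**Corollary 4.10 (Arbitrary Frequencies).** Let $U$ be the supremum of $P_0+\Phi\Delta/\varepsilon^2$ over prices with $\sum_ic_ip_i+\sum_e\hat c_e\hat p_e=1$. Then
$$U/\Lambda^2\lesssim K^\star\lesssim\Lambda^3U .$$

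*Proof.* See Appendix G.

## 5. Examples

### 5.1 Setup

As a check, take free links, $c_i=1$, $L_i=L$ and $\sigma_i=\sigma$. Sample clients independently with probability $p=\min\{1,2L^2/(m\delta^2)\}$, weight $1/p$ and batch size $1+\lfloor2m\nu_i^2/p\rfloor$. This gives
$$\Phi\lesssim L\big(\sqrt m+\sigma^2/\varepsilon^2\big),$$
in agreement with the lower bounds of Peng et al. (2026) and Arjevani et al. (2023).

One might hope that equally simple objects suffice on every network. We test two candidates, with $\sigma_i=c_i=0$.

The first is $\Phi_+$, defined like $\Phi$ but with $w\ge0$. It covers independent, importance, stratified and cluster sampling with inverse-probability weights.

The second is the *group bound*
$$\Phi_{\rm grp}=\min_r\ \sup\ \mu\sqrt k\,\min\{\kappa_r(B):\operatorname{supp}B\text{ meets each of }A_1,\dots,A_k\}.$$
The supremum is over $k\ge1$, $\mu>0$ and disjoint groups with $\sum_{i\in A_j}\ell_i\ge\mu$. It corresponds to giving the groups orthogonal vectors of length $\mu$ and charging a full exchange with all groups at every level of the game.

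### 5.2 Results and Discussion

**Theorem 5.1 (Negative Weights Are Necessary).** For arbitrarily large $m$, there is a priced digraph with $L_i=L$ on which $\Phi\le6L$ and $\Phi_+\gtrsim m^{1/4}L$.

*Proof.* See Appendix H.1.

Most clients in this network are cells of a square array, and one paid transmission reaches a row or a column. The sampler adds a row estimate to a column estimate and subtracts their overlap.

**Theorem 5.2 (Group Bounds Are Not Tight).** There is an absolute $c>0$ such that, for arbitrarily large $m$, some priced digraph with $\Lambda=O(\log m)$ has $\Phi\ge m^{c}\,\Phi_{\rm grp}$.

*Proof.* See Appendix H.2.

Here cheap sets of clients meet every large group, yet their vectors span only a small subspace. Since the gap is polynomial, general codes cannot be replaced by groups in Theorem 4.9.

## 6. Conclusion

On every directed network, the cost of smooth non-convex stochastic optimization is determined, up to polylogarithmic factors, by the cost of estimating a vector sum with signed weights.

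The result concerns total resource use and does not measure latency. The lower bound uses high dimension. The algorithm uses routing and samplers chosen offline from the network and problem parameters, and we do not claim that these can be found in polynomial time. Finding them efficiently, and closing the logarithmic gap, remain open.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chen, Valiant, Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
- Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
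- Gavinsky, Kempe, Kerenidis, Raz, de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.*, 1971.
- Hendrikx. A principled framework for the design and analysis of token algorithms. *AISTATS*, 2023.
- Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- Jiang, Rodomanov, Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
- Leighton, Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- Liang, Huang, Xin, Yuan. Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm. *SIAM J. Optim.*, 2025.
- Peng, Tang, Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
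- Pu, Shi, Xu, Nedić. Push-pull gradient methods for distributed optimization in networks. *IEEE Trans. Autom. Control*, 2021.
- Scaman, Bach, Bubeck, Lee, Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- Tyurin, Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.
- Tyurin, Sun, Burlachenko, Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275, 2022.
- Zehtabi, Han, Hosseinalipour, Brinton. Sporadic gradient tracking over directed graphs: A theoretical perspective on decentralized federated learning. arXiv:2602.00791, 2026.
- Zhou, Xu, Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

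## A. Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The *mass* of $X\subseteq\mathcal M$ is $\ell(X)=\sum_{i\in X}\ell_i$. The least price of a directed path from $i$ to $j$ is $\operatorname{dist}(i,j)$, and $\operatorname{dist}(X,Y)$ is its minimum over $i\in X$ and $j\in Y$. The batch vector with a single query at $i$ is $\mathbf 1_i$.

## B. Intermediary Lemmas

**Lemma B.1 (Mixing).** Consider a family of continuous affine functions on a compact convex subset of a Euclidean space. If at every point some member is less than $a$, then some finite convex combination of members is less than $a$ everywhere.

**Lemma B.2 (Price of a Refresh).** We have $P_0\le12m^2\Phi/\ell_{\min}$.

**Lemma B.3 (Properties of the Game).**

1. $\Gamma(u,T+T')\ge\Gamma(u,T)+\Gamma(u,T')$.
2. $\Gamma(u,T)\le4TP_0$.
3. Suppose client $v$ is at level $t+1$. Then there is a set $Q$ of queries made at level $t$ such that $B(Q)$ is sufficient and all their clients reach $v$ through links already used.

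**Lemma B.4 (Center).** Let $\lambda>0$. Suppose that $\operatorname{dist}(X,Y)\le\lambda/\mu$ whenever $\ell(X),\ell(Y)\ge\mu>0$. Then there is a client $r$ such that, for every $0<\mu\le\bar L$,
$$\ell\big(\{i:\max(\operatorname{dist}(r,i),\operatorname{dist}(i,r))>18\Lambda\lambda/\mu\}\big)<\mu .$$

**Lemma B.5 (Rooting).** Let $u$ be a code with $u_\Sigma\ne0$ that vanishes outside a set $X$. Suppose that $\operatorname{dist}(r,i)\le D$ and $\operatorname{dist}(i,r)\le D$ for all $i\in X$. Then some sufficient $B$ supported on $X$ satisfies
$$\kappa_r(B)\le\Gamma(u,\Lambda)+(\Lambda+1)D .$$

## C. Main Lemmas

**Lemma C.1 (Hard Instance).** Let $u_\Sigma\ne0$, and suppose one of the following holds:

- (a) $u$ is a code and $1\le T\le\|u_\Sigma\|\Delta/(C_2\varepsilon^2)$;
- (b) $u$ is an arbitrary family and $T=1$.

Then every valid algorithm has an instance on which, with probability at least $1/2$, its schedule brings every client to level at least $T$.

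**Lemma C.2 (Boosting).** Fix $r$ and $A>0$. Suppose that every code with $u_\Sigma\ne0$ admits a batch vector $B$ with
$$\operatorname{res}_{\|u_\Sigma\|}(u,B)\le\tfrac34\|u_\Sigma\|,\qquad \kappa_r(B)\le A/\|u_\Sigma\| .$$
Then $\Phi\le96A$.

## D. Proofs of Intermediary Lemmas

### D.1 Proof of Lemma B.1

The sets on which the individual members are less than $a$ form an open cover. Take a finite subcover and apply the minimax theorem to mixtures of its members. ∎

### D.2 Proof of Lemma B.2

Let $r$ attain $\Phi$, and take an $(\ell_{\min}/2)$-accurate sampler of expected price $P$.

A code supported on $i$ gives $\mathbb E(w_i-1)^2\le1/4$. Hence $\Pr(B_i\ge1)\ge3/4$ and $\mathbb E|w_i|\ge1/2$. The zero code gives $\mathbb E[\nu_i^2w_i^2/B_i]\le1$, with $0/0=0$, so Cauchy–Schwarz yields $\mathbb EB_i\ge\nu_i^2/4$. Therefore
$$\kappa_r(\mathbf 1_i)\le4P/3,\qquad c_i\nu_i^2\le4P .$$
The batch sizes $1+\lfloor m\nu_i^2\rfloor$ are feasible for $P_0$, so
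$$P_0\le\sum_i\big(\kappa_r(\mathbf 1_i)+mc_i\nu_i^2\big)\le6m^2P .$$
The infimum of $P$ is at most $2\Phi/\ell_{\min}$. ∎

### D.3 Proof of Lemma B.3

(1) Order states first by level and, at equal levels, by inclusion. Sufficiency is monotone in $B$, so every operation preserves this order. Cut a schedule when level $T$ is first reached. At that moment all states are at most $(T,\emptyset)$. If the whole schedule reaches level $T+T'$, its second part therefore gains $T'$ levels from the common state $(T,\emptyset)$.

(2) Let $B^0$ attain $P_0$. Each client makes $4B_i^0$ queries. The states are then gathered at a root and broadcast. The choice $w=\mathbf 1$ shows that $4B^0$ is sufficient. Thus the minimum level rises by at least one, at cost at most $4P_0$.

(3) Trace the level of $v$ back through transmissions to the promotion that created it, and take the promoted set. ∎

### D.4 Proof of Lemma B.4

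Put $h=16\lambda/\bar L$ and $\operatorname{Out}(v,a)=\{i:\operatorname{dist}(v,i)\le a\}$. Let $X_0$ consist of the clients $v$ with $\ell(\operatorname{Out}(v,\Lambda h))\le3\bar L/4$. We claim that $\ell(X_0)<\bar L/8$.

Suppose otherwise. Start with $W=\mathcal M$ and $X=\emptyset$. While $\ell(\mathcal M\setminus W)<\bar L/8$, pick $v\in X_0\cap W$. The masses
$$\mu_j=\ell\big(W\cap\operatorname{Out}(v,jh)\big),\qquad 0\le j\le\Lambda,$$
lie in $[\ell_{\min},\bar L]$, so $\mu_{j+1}\le2\mu_j$ for some $j<\Lambda$. Add $W\cap\operatorname{Out}(v,jh)$ to $X$, and delete $\operatorname{Out}(v,(j+1)h)$ from $W$.

At termination, the deleted mass lies in $[\bar L/8,7\bar L/8]$. Hence $\ell(X)\ge\bar L/16$ and $\ell(W)\ge\bar L/8$. By construction $\operatorname{dist}(X,W)>h$, which contradicts the hypothesis.

The same argument applies with all links reversed. So some $r$ has both an out-ball and an in-ball of radius $\Lambda h$ and mass greater than $3\bar L/4$.

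The set $\{i:\operatorname{dist}(r,i)>\Lambda h+2\lambda/\mu\}$ is at distance greater than $2\lambda/\mu$ from this out-ball, so its mass is less than $\mu/2$. The reverse direction is identical. Finally, $\Lambda h+2\lambda/\mu\le18\Lambda\lambda/\mu$. ∎

### D.5 Proof of Lemma B.5

Take a cheapest schedule reaching level $\Lambda$, and let $H$ be the set of links it uses. For $v\in X$, let $\operatorname{Anc}(v)$ be the set of clients in $X$ that reach $v$ in $H$, including $v$.

For $0\le t<\Lambda$, let $X_t$ be the set of clients in $X$ that make a query at level $t$. It is nonempty, because a sufficient batch must meet $X$. Put
$$a_t=\min_{v\in X_t}|\operatorname{Anc}(v)| .$$
Since $1\le a_t\le m\le2^{\Lambda-1}$, some $t\le\Lambda-2$ has $a_{t+1}\le2a_t$. Choose $v\in X_{t+1}$ attaining $a_{t+1}$.

Apply Lemma B.3(3) to $v$ and discard the queries outside $X$, which does not affect sufficiency. This gives a sufficient $B$ with support $S\subseteq X_t\cap\operatorname{Anc}(v)$. For each $i\in S$,
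$$\operatorname{Anc}(i)\subseteq\operatorname{Anc}(v),\qquad|\operatorname{Anc}(i)|\ge\tfrac12|\operatorname{Anc}(v)| .$$
By averaging, for any subset of $S$, some member of $\operatorname{Anc}(v)$ reaches at least half of that subset. Greedy selection gives at most $\Lambda$ clients of $X$ that together reach all of $S$.

Add to $H$ shortest paths from $r$ to these clients, and one from $v$ to $r$. Now $r$ reaches, and is reached from, all of $S$. The schedule already paid for $H$ and for the queries counted by $B$. The new paths cost at most $(\Lambda+1)D$. ∎

## E. Proofs of Main Lemmas

### E.1 Proof of Lemma C.1

**Construction.** We may assume $u_i\in\mathbb R^m$. Let $Z_1,\dots,Z_T$ be independent $d\times m$ matrices with independent $N(0,1/d)$ entries. Put
$$v_{t,i}=\frac{Z_tu_i}{\|u_\Sigma\|},\qquad e_t=\sum_iv_{t,i},\qquad\alpha_i=\frac{\ell_i}{\bar L}.$$
Call $Z$ *regular* if $\|Z_t\|_{\rm op}\le3/2$ for all $t$. For large $d$, this has probability at least $1/2$.

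Fix a smooth, radial, radially nonincreasing $G:\mathbb R^d\to[0,1]$ that equals $1$ for $\|z\|\le1/8$ and $0$ for $\|z\|\ge1/4$. Let $\psi(z)=\chi(\|z\|)z/\|z\|$, where $\chi$ is smooth, $0\le\chi'\le1$, $\chi(a)=a$ on $[0,2]$, and $\chi$ is constant on $[3,\infty)$. Then $\psi$ is $1$-Lipschitz and $\|\psi\|\le3$. The first two derivatives of $G$ and $\psi$ have operator norms bounded independently of $d$.

For $x=(x_1,\dots,x_T)\in\mathbb R^{Td}$, write $G_0=1$ and $G_t=G(x_t-e_t)$. In case (a), set
$$h_i(x)=\sum_{t=1}^T\Big[\frac{\alpha_i}2\|x_t\|^2-G_{t-1}\big(5\alpha_i+\langle v_{t,i},\psi(x_t)\rangle\big)\Big],\qquad\delta_*=\|u_\Sigma\| .$$
In case (b), set $h_i(x)=\frac{\alpha_i}2\|x_1\|^2-\langle v_{1,i},x_1\rangle$ and $\delta_*=\bar L$. In both cases let $h=\sum_ih_i$.

**Properties.** For regular $Z$ and a large absolute integer $C_0$:

1. $h_i$ is $(C_0\ell_i/\delta_*)$-smooth.
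2. $h(0)-\inf h\le10T$.
3. If $\|x_t-e_t\|>1/8$ for some $t$, then $\|\nabla h(x)\|>1/8$.

These are immediate in case (b), where $\nabla h=x_1-e_1$. Consider case (a).

For the first property, $\alpha_i\le\ell_i/\delta_*$ and $\|v_{t,i}\|\le\frac32\ell_i/\delta_*$. Each summand therefore has Hessian norm $O(\ell_i/\delta_*)$, and each block occurs in at most two summands.

For the second, $0\le5+\langle e_t,\psi(x_t)\rangle\le10$. Hence $h(0)\le0$ and $h\ge-10T$.

For the third, take the first such $t$. Then $G_{t-1}=1$, and for some $\beta\ge0$,
$$\nabla_{x_t}h=x_t-D\psi(x_t)^\top e_t-\beta\,\nabla G(x_t-e_t).$$
If $\|x_t\|\le2$, this is $x_t-e_t$ times a scalar that is at least one. If $\|x_t\|>2$, the last term vanishes and the norm is at least $2-3/2$.

**Oracle.** Let $\tau(x)$ be the largest $t\le T$ such that $t=1$ or $\|x_{t-1}-e_{t-1}\|\le1/4$. Take independent vectors $\zeta_{n,t}\sim N(0,I_d/d)$, and put $\theta_i=\nu_i/\sqrt{C_1}$.

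Suppose operation $n$ is a query by $i$ at $x$, and let $\tau=\tau(x)$. The oracle evaluates the formula for $\nabla h_i(x)$ with $v_{\tau,i}$ replaced by $v_{\tau,i}+\theta_i\zeta_{n,\tau}$, leaving every $e_t$ unchanged. The formula is affine in $v_{\tau,i}$, with a linear part of bounded norm. So the answer is unbiased and, for $C_0$ large enough, has variance at most $C_0^2\theta_i^2$.

**Scaling.** Set $f_i(x)=a\,h_i(x/b)$ and scale the oracle accordingly, where
$$b=\frac{32C_0\varepsilon}{\delta_*},\qquad a=32\varepsilon b,\qquad C_1=(32C_0)^2,\qquad C_2=10240\,C_0 .$$
For regular $Z$, the function $f_i$ is $\ell_i$-smooth, the variance is at most $\varepsilon^2\nu_i^2$, and the gap is at most $C_2T\varepsilon^2/\delta_*\le\Delta$. Property 3 now gives $\|\nabla F\|>4\varepsilon$. We continue in unscaled coordinates.

**An idealized run.** Let $Z$ be Gaussian again, without conditioning on regularity. Fix a schedule, so that all game states are deterministic. In the *idealized run*, a query at level $t<T$ is answered as if $G_{t'}\equiv0$ for all $t'>t$, with the maximum defining $\tau$ taken over indices at most $t+1$. Queries at higher levels are answered truthfully.

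If operation $n$ is a query by $i$ at level $t<T$, its answer is determined by the query point, the variables $(Z_{t'},\zeta_{\cdot,t'})_{t'\le t}$, and
$$o_n=v_{t+1,i}+\theta_i\zeta_{n,t+1}.$$
Indeed, either $\tau=t+1$ and $v_{t+1,i}$ enters only through $o_n$, or $G_t$ vanishes near the query point.

By induction on the operations, the history of a client in state $(t,Q)$ with $t<T$ is measurable with respect to
$$\mathcal F_{t,Q}=\sigma\big(\text{shared randomness},\ (Z_{t'},\zeta_{\cdot,t'})_{t'\le t},\ (o_n)_{n\in Q}\big).$$
The induction uses that these $\sigma$-fields increase with the state.

The $d$ coordinates of $(e_{t+1},(o_n)_{n\in Q})$ are independent copies of one Gaussian vector. Given $\mathcal F_{t,Q}$, the vector $e_{t+1}$ is therefore Gaussian with covariance $\omega^2I_d/d$, where $\omega^2$ is the least-squares prediction error. Splitting a total coefficient $w_i$ equally among the queries of client $i$ is optimal, so
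$$\omega^2=\frac{\operatorname{res}_{\|u_\Sigma\|}(u,C_1B(Q))^2}{\|u_\Sigma\|^2}>\frac14 .$$
The inequality holds because $Q$ has not been promoted. For $t'>t+1$, the vector $e_{t'}$ is independent of $\mathcal F_{t,Q}$ and has covariance $I_d/d$.

Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. So any query or output $x$ of this client satisfies, for each $t'>t$,
$$\Pr\big(\|x_{t'}-e_{t'}\|\le\tfrac14\big)\le\Pr(\chi_d^2\le d/4)\le e^{-d/4}.$$

**All schedules at once.** Let $\mathcal B$ be the event that such a close approach occurs in the idealized run of some schedule of length at most $N$. Ignoring self-loops, there are at most $m^2$ types of operation. Hence, for large $d$,
$$\Pr(\mathcal B)\le(m^2+1)^N(N+m)\,T\,e^{-d/4}\le1/8 .$$
We can therefore fix a regular $Z$ with $\Pr(\mathcal B\mid Z)\le1/4$. This is the instance.

Outside $\mathcal B$, induction on the operations shows that the real and idealized runs agree for every schedule, including the one actually chosen. A client that ends below level $T$ then outputs a point with $\|\nabla F\|>4\varepsilon$. By validity and Markov's inequality, the probability that any client outputs such a point is at most $1/4$. Thus all clients reach level $T$ with probability at least $1/2$. ∎

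### E.2 Proof of Lemma C.2

**Reducing the residual.** Fix $\delta>0$ and a code $u$. Take orthonormal vectors $b_{i,n}$ orthogonal to all the $u_i$, and let
$$V(B)=\operatorname{span}\{u_i+\delta\nu_ib_{i,n}:\ i\in\mathcal M,\ 1\le n\le B_i\}.$$
Then $\operatorname{res}_\delta(u,B)$ is the distance from $u_\Sigma$ to $V(B)$.

Let $u_i'$ be the projection of $u_i$ onto $V(B)^\perp$. Projection does not increase norms, so $u'$ is a code. Its sum has norm $\delta':=\operatorname{res}_\delta(u,B)$. The unused vectors $b_{i,n}$ are orthogonal to $V(B)$ and to all the $u_i'$. Consequently, for every $B'$,
$$\operatorname{res}_\delta(u,B+B')=\operatorname{res}_\delta(u',B').$$
If $\delta'>\delta$, the right side is at most $\operatorname{res}_{\delta'}(u',B')$. By hypothesis, we can make this at most $3\delta'/4$ at price at most $A/\delta'$.

Start from $B=0$ and repeat until the residual is at most $\delta$. Summing the prices backward from the last step gives
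$$\operatorname{res}_\delta(u,B)\le\delta,\qquad\kappa_r(B)\le\frac A\delta\sum_{j\ge0}(3/4)^j=\frac{4A}\delta .$$

**Removing the dependence on the code.** The Gram matrices of codes form a compact convex set. For each pair $(w,B)$, the quantity
$$\frac{R_\delta(u;w,B)}{\delta^2}+\frac{\delta\,\kappa_r(B)}{4A}$$
is affine in the Gram matrix. For every code, some pair makes it at most $2$. Lemma B.1 gives a single sampler whose expected value is less than $3$ for all codes.

Since $R_{2\delta}(u;w,4B)=R_\delta(u;w,B)$, the sampler $(w,4B)$ is $2\delta$-accurate. Its expected price is at most $48A/\delta$. Hence $2\delta P_r(2\delta)\le96A$ for every $\delta>0$. ∎

## F. Proofs of Propositions

### F.1 Proof of Proposition 4.6

The required samplers exist by the definition of $\Phi$. If $\Phi=0$, Lemma B.2 shows that $(\mathbf 1,B^0)$ serves.

**Tracking error.** Unroll the recursion for $y^{(k)}$ back to the last refresh. Each step deletes the lowest nonzero binary digit of the index, so each $j<J$ occurs at most once.

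Consider a step of type $j$ from $k'$ to $k$. The vectors
$$\frac{\nabla f_i(x^{(k)})-\nabla f_i(x^{(k')})}{2^js}$$
form a code that is determined before the sampler is drawn. The error due to the weights thus has root mean square at most $2^js\delta_j=\varepsilon/(10J)$. These errors total at most $\varepsilon/10$.

The oracle noise has second moment at most $\varepsilon^2/(100J)$ in each such step, and at most $\varepsilon^2/100$ in the refresh. The noise terms are martingale differences, so their second moments add. Therefore
$$\mathbb E\|y^{(k)}-\nabla F(x^{(k)})\|\le\frac{\varepsilon}{10}+\frac{\sqrt2\,\varepsilon}{10}\le\frac\varepsilon4 .$$

**Descent.** Smoothness gives
$$F(x^{(k+1)})\le F(x^{(k)})-s\|\nabla F(x^{(k)})\|+2s\|y^{(k)}-\nabla F(x^{(k)})\|+\tfrac12\bar Ls^2 .$$
Summing over $k$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^{(k)})\|\le\frac\Delta{Ks}+\frac\varepsilon2+\frac\varepsilon{20}\le\varepsilon .$$
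All clients output the same point, so the algorithm is valid.

**Cost.** A step of type $j$ costs at most $400J\kappa_r(B)$, and there are at most $K/2^j$ such steps. Their total expected cost is at most
$$\sum_{j<J}\frac K{2^j}\cdot400J\cdot\frac{2\Phi}{\delta_j}=\frac{800J^3K\Phi}{\bar L}.$$
The refreshes and the final broadcast cost $O((1+K/2^J)P_0)$. Since $2^J\ge m^2\bar L/\ell_{\min}$, Lemma B.2 bounds this by $O(P_0+K\Phi/\bar L)$. Finally, $K\lesssim\bar L\Delta/\varepsilon^2$. ∎

### F.2 Proof of Proposition 4.7

**The bound on $P_0$.** Take orthonormal vectors $e,b_1,\dots,b_m$, and set
$$u_i=\frac em+2\Big(b_i-\frac1m\sum_jb_j\Big).$$
Then $u_\Sigma=e$. With $\bar w=\frac1m\sum_iw_i$,
$$\Big\|\sum_i(w_i-1)u_i\Big\|^2=(\bar w-1)^2+4\sum_i(w_i-\bar w)^2 .$$
If $B$ is sufficient, its minimizing weights satisfy $\bar w\ge1/2$ and $|w_i-\bar w|\le1/4$. So all $w_i\ge1/4$. It follows that all $B_i\ge1$ and $\sum_i\nu_i^2/(4C_1B_i)\le1$.

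By Lemma B.3(3), a schedule that brings every client to level at least one uses a strongly connected spanning set of links. It also pays for a sufficient batch. Its cost is thus at least $P_0/(4C_1)$. Lemma C.1(b) gives $P_0\le8C_1\mathcal C^\star$.

**The bound on $\Gamma$.** For a code $u$, put $T_u=\|u_\Sigma\|\Delta/(C_2\varepsilon^2)$.

If $T\le T_u$, apply Lemma C.1(a) with $T\lfloor T_u/T\rfloor$ levels. Together with Lemma B.3(1), it gives
$$\mathcal C^\star\ge\tfrac12\lfloor T_u/T\rfloor\,\Gamma(u,T)\ge\frac{T_u}{4T}\,\Gamma(u,T).$$
If $T>T_u$, Lemma B.3(2) gives $\Gamma(u,T)\lesssim T\mathcal C^\star\le T^2\mathcal C^\star/T_u$.

In both cases the claim follows from $\mathcal C^\star/T_u=C_2\gamma/\|u_\Sigma\|$. ∎

### F.3 Proof of Proposition 4.8

If $\gamma=0$, then $P_0=0$ and hence $\Phi=0$. Assume $\gamma>0$.

**Choosing the root.** Let $X$ and $Y$ be disjoint, each of mass at least $\mu$. Take orthonormal $b_1,b_2$. Define a code by $u_i=\mu\ell_ib_1/\ell(X)$ on $X$, by $u_i=\mu\ell_ib_2/\ell(Y)$ on $Y$, and by zero elsewhere.

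Then $\|u_\Sigma\|=\sqrt2\mu$, and every sufficient batch meets both sets. Reaching level two requires a client of $Y$ to query at level one. By Lemma B.3(3), that client has been reached from $X$. Hence
$$\operatorname{dist}(X,Y)\le\Gamma(u,2)\lesssim\gamma/\mu .$$
Intersecting sets have distance zero. So Lemma B.4 applies with $\lambda=O(\gamma)$ and provides a root $r$.

**Verifying the hypothesis of Lemma C.2.** Let $u$ be any code with $\delta=\|u_\Sigma\|>0$, and note that $\delta\le\bar L$. Outside a set of mass less than $\delta/8$, every client is within distance $D=O(\Lambda\gamma/\delta)$ of $r$ in both directions.

Set $u_i$ to zero on the exceptional set, obtaining a code $u'$. Its sum has norm $\delta'\in[7\delta/8,9\delta/8]$. Lemma B.5 and Proposition 4.7 give a batch $B'$ that is sufficient for $u'$, avoids the exceptional set, and satisfies
$$\kappa_r(B')\le\Gamma(u',\Lambda)+(\Lambda+1)D\lesssim\Lambda^2\gamma/\delta .$$

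Put $B=2C_1B'$. Since $\delta^2/2\le\delta'^2$, we have $\operatorname{res}_\delta(u',B)\le\delta'/2$. The weights vanish on the exceptional set, so restoring its vectors changes the residual by at most $\delta/8$. Thus
$$\operatorname{res}_\delta(u,B)\le\frac{9\delta}{16}+\frac\delta8\le\frac{3\delta}4 .$$
Lemma C.2 now applies with $A=O(\Lambda^2\gamma)$. ∎

## G. Proofs of Theorem 4.9 and Corollary 4.10

The upper bound of the theorem is Proposition 4.6. Propositions 4.7 and 4.8 give $P_0\lesssim\mathcal C^\star$ and $\Phi\Delta/(\Lambda^2\varepsilon^2)\lesssim\mathcal C^\star$. Adding them gives the lower bound. ∎

For the corollary, an algorithm that meets the budgets has expected cost at most $K$ under every normalized price vector. The theorem then gives $K^\star\gtrsim U/\Lambda^2$.

Conversely, the normalized prices form a simplex. Each version of Algorithm 1 in Proposition 4.6 is valid regardless of the prices, and its expected operation counts do not depend on the instance. Its expected cost is therefore a linear function of the prices. At every point of the simplex, some version costs $O(\Lambda^3U)$. Lemma B.1 gives a finite mixture with this bound on the whole simplex. Evaluating it at the vertices gives all the budgets simultaneously. ∎

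## H. Proofs for the Examples

Both networks consist of a *server*, *relays* and *cells*, all of which are clients. Only links leaving the server have a positive price. Each relay has free links to a set of cells, which it *covers*. Every relay and cell has a free link to the server.

Every cycle passes through the server. Hence, for any root $r$, either $\operatorname{supp}B\subseteq\{r\}$, or the cells in $\operatorname{supp}B$ are reached through server links of total price at most $\kappa_r(B)$.

### H.1 Proof of Theorem 5.1

The cells form a $q\times q$ array. Each row and each column has a relay, reached from the server at price one. Thus $m=(q+1)^2$ and $P_0=2q$.

**Signed weights.** Root the network at the server. Let $\xi_a$ and $\xi_b'$ be independent variables equal to $1/p$ with probability $p$, and zero otherwise. Give cell $(a,b)$ the weight
$$w_{ab}=\xi_a+\xi'_b-\xi_a\xi'_b .$$
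Give all other clients weight zero, and use batch size one on the support. The selected rows and columns cover the support, so the expected price is at most $2pq$.

The variables $1-w_{ab}=(1-\xi_a)(1-\xi_b')$ are pairwise orthogonal, with second moments at most $p^{-2}$. The cells therefore contribute a root-mean-square error of at most $qL/(mp)\le L/(pq)$. The other clients have total mass at most $2L/q$. So the sampler is $3L/(pq)$-accurate.

For $\delta\ge3L/q$, take $p=3L/(q\delta)$. For smaller $\delta$, use all clients. In both cases $\delta P_r(\delta)\le6L$.

**Nonnegative weights.** Put $L'=Lq^2/m$ and $\delta=L'/(4\sqrt q)$, and take a $\delta$-accurate sampler with $w\ge0$. Let $W$ be the total cell weight divided by $q^2$. For each line $\mathsf l$, meaning a row or a column, let $W_{\mathsf l}$ be its weight divided by $q^2$.

Consider three codes supported on the cells, with vectors of length $L/m$. The first is constant. The second uses one orthogonal direction per row, and the third one per column. By Markov's inequality, with probability at least $1/4$ all three squared errors are at most $4\delta^2$. On that event,
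$$W\ge\frac12,\qquad\sum_{\mathsf l}\Big(W_{\mathsf l}-\frac1q\Big)^2\le\frac1{2q}.$$
If $k$ lines cover the sampled cells, nonnegativity and Cauchy–Schwarz give
$$\frac12\le W\le\frac kq+\sqrt{\frac k{2q}} .$$
This forces $k\ge q/6$. For every root, the expected price is thus at least $(q/6-1)/4$. Hence $\Phi_+\gtrsim L\sqrt q$ for large $q$. ∎

### H.2 Proof of Theorem 5.2

Fix a small constant $\rho>0$, and let $q$ be a large multiple of four. Put
$$a=\lceil3\rho^3q\rceil,\qquad D=\binom qa,\qquad\pi=\frac{(4/3)^a}q .$$
Then $1\le\pi\le D$. Since $\log_2(D\pi)=O(\rho^3\log(1/\rho)\,q)$, we can fix $\rho$ so that $D\pi\le2^{\rho^2q/2}$ for all large $q$.

The cells are the points of $\{\pm1\}^q$. For a matching $\mathcal P$ of $q/4$ pairs of coordinates and signs $b\in\{\pm1\}^{\mathcal P}$, let
$$S_{\mathcal P,b}=\{x:x_ix_j=b_{ij}\text{ for all }\{i,j\}\in\mathcal P\}.$$

**A hitting estimate.** Let $A$ be a set of cells of density $\alpha\ge2^{-\rho^2q/2}$, and put $f=\mathbf 1_A/\alpha$. Choose $\mathcal P$ and $b$ uniformly, and let $Y$ be the average of $f$ on $S_{\mathcal P,b}$. Fourier expansion gives
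$$\mathbb EY=1,\qquad\mathbb EY^2=\sum_{I\subseteq[q]}\hat f(I)^2\,p_I,$$
where $p_I$ is the probability that $I$ is a union of pairs of $\mathcal P$.

This probability vanishes unless $|I|=2j\le q/2$. In that case,
$$p_I=\binom{q/4}{j}\Big/\binom q{2j}\le\binom{q/2}j^{-1}\le\Big(\frac{|I|}q\Big)^{|I|/2}.$$
So $p_I\le\rho^{|I|}$ when $|I|\le\rho^2q$, and $p_I\le2^{-\rho^2q/2}$ otherwise.

The hypercontractive inequality (Bonami, 1970) states that $\sum_I\rho^{|I|}\hat f(I)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$. Here the right side is at most $\alpha^{-2\rho}$. Parseval's identity gives $\sum_I\hat f(I)^2=1/\alpha$. Therefore
$$\Pr(S_{\mathcal P,b}\cap A\ne\emptyset)\ge\frac1{\mathbb EY^2}\ge\frac1{2^{\rho^3q}+1}.\tag{1}$$
The argument uses only the $2^q$ numbers $p_I$. By Carathéodory's theorem, (1) also holds for a distribution supported on at most $2^q+1$ matchings.

**The network.** For each of these matchings and each $b$, a relay of price one covers $S_{\mathcal P,b}$. One further relay, of price $\pi$, covers all cells. The server also has a direct link of price $\pi/D$ to each cell. Thus $2^q\le m\le2^{2q}$.

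Give the cells mass $2^{-q}$ each, and the other clients mass $m^{-6}$ each. Then $\bar L\le2$ and $\Lambda=O(\log m)$.

**The group bound is small.** Root the network at the server. Take $k$ disjoint groups of mass at least $\mu$, so that $k\mu\le2$. Put $h=\lceil(2^{\rho^3q}+1)(q+1)\rceil$. We bound $\mu\sqrt k$ times the price of meeting all groups.

If $\mu\le2m^{-5}$, reach every client, at price at most $m^2$. The product is at most $2m^{-5/2}\le2\sqrt{\pi/D}$.

Otherwise the cells of each group have density at least $\mu/2$, and $k\le2^q$. There are two cases.

- If $\mu\le2/(D\pi)$, use the relay that covers all cells. The product is at most $\sqrt{2\mu}\,\pi\le2\sqrt{\pi/D}$.
- If $\mu>2/(D\pi)$, then (1) and a union bound show that some $h$ relays of price one meet all groups. Direct links do so at price $k\pi/D$. The cheaper option costs at most $\sqrt{hk\pi/D}$, so the product is at most $2\sqrt{h\pi/D}$.

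Hence $\Phi_{\rm grp}\le2\sqrt{h\pi/D}$.

**The sampling price is large.** Let
$$\phi(x)=D^{-1/2}\Big(\prod_{i\in I}x_i\Big)_{|I|=a}\in\mathbb R^D .$$
Give cell $x$ the matrix $u_x=2^{-q}\phi(x)\phi(x)^\top$, and give the other clients zero. Under the Frobenius norm this is a code, and $u_\Sigma=I_D/D$.

On $S_{\mathcal P,b}$, each coordinate of $\phi$ is a multiple of a monomial of degree at most $a$ in $3q/4$ free variables. The vectors $\phi(x)$ on this set therefore span a space of dimension at most
$$\sum_{j\le a}\binom{3q/4}j\le q\,(3/4)^aD=D/\pi .$$
So every server link reaches cells whose vectors span at most $D/\pi$ dimensions per unit of price. For any root and any $(w,B)$, the matrix $\sum_xw_xu_x$ thus has rank at most $1+\kappa_r(B)D/\pi$.

A matrix of rank $k$ has squared Frobenius distance at least $(D-k)/D^2$ from $I_D/D$. Accuracy $\delta=1/(2\sqrt D)$ therefore requires expected rank at least $3D/4$, and hence expected price at least $\pi/2$. This gives $\Phi\ge\pi/(4\sqrt D)$, so
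$$\Phi\ge\tfrac18\sqrt{\pi/h}\;\Phi_{\rm grp}.$$
Finally, $\pi/h\gtrsim(32/27)^{\rho^3q}/q^2$ and $m\le2^{2q}$. Thus $\frac18\sqrt{\pi/h}\ge m^c$ for an absolute $c>0$ and all large $q$. ∎
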